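\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sia}{sia}
\DeclareMathOperator{\sar}{sar}
\DeclareMathOperator{\scr}{scr}
\DeclareMathOperator{\pc}{pc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Short Converging Products of Stochastic Matrices:\\
An $O(n^3/(\log n)^{1/50})$ Bound on the SIA-Index\\ and on Reset Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic matrix is SIA when its powers tend to a matrix of rank one. Chevalier, Gusev, Hendrickx and Jungers showed that if a finite set of $n\times n$ stochastic matrices has an SIA product, then it has one of length at most $(n^3-n)/6$. Work on the \v{C}ern\'y problem has since brought the leading constant below $0.111$.

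We prove the bound $O(n^3/(\log n)^{1/50})$. It also holds for the shortest Sarymsakov, scrambling and positive-column products of such a set, and for the shortest reset word of every complete synchronizing automaton with $n$ states, over any finite alphabet.

The main step concerns strongly connected synchronizing automata with $n$ large. In such an automaton, any set of at least $n/(\log n)^{1/50}$ states contains two states that can be merged by a word of length at most $n^2\exp(-(\log n)^{2/3})$.
\end{abstract}

\section{Introduction}

A stochastic matrix $P$ is called \emph{SIA} (stochastic, indecomposable, aperiodic) when $P^t$ converges to a matrix with identical rows. Consider a consensus system $x(t+1)=P(t)x(t)$ in which a controller picks each $P(t)$ from a finite set $\mathcal S$. An SIA product of matrices of $\mathcal S$ is then a schedule whose repetition brings all agents to agreement. Chevalier, Gusev, Hendrickx and Jungers~\cite{CGHJ} call $\mathcal S$ an \emph{SIA set} if such a product exists, and call the least length of one the \emph{SIA-index} of $\mathcal S$. For the largest SIA-index $\sia(n)$ in dimension $n\ge3$, they proved
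\[
n\le \sia(n)\le \frac{n^3-n}{6}.
\]

The upper bound comes from automata theory, because $\sia(n)$ is at most the largest reset threshold of a synchronizing automaton with $n$ states. The \v{C}ern\'y conjecture states that this threshold is $(n-1)^2$, the value attained in~\cite{Cerny}. The bound $(n^3-n)/6$ is due to Pin~\cite{Pin} and Frankl~\cite{Frankl}. Its leading constant was lowered by Szyku{\l}a~\cite{Szykula} and Shitov~\cite{Shitov}, and then, as reported in~\cite{WD}, to $7/48$ by Hong and below $1/8$ by Gu. In December 2026, Wang and Dong~\cite{WD} brought it below $0.111$. All these bounds have order $n^3$.

\medskip
\textbf{Our contribution.}
We save a power of $\log n$. Theorem~\ref{thm:main} gives
\[
\sia(n)=O\!\left(\frac{n^3}{(\log n)^{1/50}}\right),
\]
together with the same bound on the reset threshold of every complete synchronizing automaton with $n$ states. The result is asymptotic, and we have not optimized the exponent $1/50$.

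The proof follows one quantity attached to a strongly connected synchronizing automaton. Join two states when some word of length at most $t$ merges them, and let $\kappa(t)$ be the fractional clique cover number of this graph. We show, for large $n$ and $\exp((\log n)^{2/3})\le K\le n^{1/3}$, that
\[
\kappa(n^2/K)\le \tfrac34\,\kappa(n^2/K^3)
\]
unless the left side is already below $n/(\log n)^{1/50}$. This range of $K$ has room for a constant times $\log\log n$ steps. Since each step gains a constant factor, the total gain is a power of $\log n$.

For one step we run a suitably chosen random word. In its image, the pairs that can be merged soon form a weighted graph. We show that this graph is nearly regular, and that states which can be merged much sooner have nearly the same neighbours. A typical edge between two cliques therefore joins them into a single clique.

Several ingredients have earlier sources. Lemma~\ref{lem:linear} is the standard ascending-chain argument from linear algebra; see~\cite{BS}. Comparing degrees by sending one state to another and pulling its neighbours back is Hong's degree transport argument, as presented in~\cite[Lemma~2.2]{WD}. There it has additive error $o(n)$. Our graphs may be far sparser, and Lemma~\ref{lem:transfer} is a version with relative error. Fractional covers by mergeable sets underlie the synchronizing probability function of Jungers~\cite{Jungers}, and also appear in~\cite[Lemma~5.1]{WD}. Our choice of a time scale that carries little mutual information is in the spirit of Tao's entropy decrement argument~\cite{Tao}.

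\medskip
\textbf{Paper Organization.}
Section~\ref{sec:prelim} passes from matrices to automata and defines $\kappa$. Section~\ref{sec:random} constructs and analyses the random words. Section~\ref{sec:sia} proves that $\kappa$ decreases (Subsection~\ref{sec:step}) and deduces the bounds (Subsection~\ref{sec:bounds}).

\section{Automata and their Clique Covers}\label{sec:prelim}

\subsection{From Matrices to Automata}

Automata are complete and deterministic, with a state set $Q$ of size $n$ and a finite alphabet. Words act on the right on states, on ordered pairs of states and on row vectors; thus $(\nu w)(y)=\sum_{x:\,xw=y}\nu(x)$. We write $\nu(C)=\sum_{x\in C}\nu(x)$. A word $w$ with $|Qw|=1$ is a \emph{reset word}. An automaton that has one is \emph{synchronizing}, and the least length of one is its \emph{reset threshold}. Logarithms are natural.

Let $\sar(n)$, $\scr(n)$ and $\pc(n)$ be defined like $\sia(n)$, with Sarymsakov, scrambling and positive-column products in place of SIA products. We need only the following fact about them.

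\begin{prop}[{\cite[Theorem~1]{CGHJ}, \cite[Theorem~4]{CDC}}]\label{prop:known}
We have $\sia(n)\le\sar(n)=\scr(n)=\pc(n)$, and $\pc(n)$ is the largest reset threshold of a synchronizing automaton with $n$ states.
\end{prop}

\subsection{Levels and Cliques}

Fix a synchronizing automaton.

\begin{definition}[Level, cover number]
The \emph{level} $\ell(x,y)$ is the least length of a word $w$ with $xw=yw$. A \emph{$t$-clique} is a set of states in which all pairs have level at most $t$. A \emph{cover} by $t$-cliques gives them weights $\alpha_C\ge0$ with $\sum_{C\ni x}\alpha_C=1$ for every state $x$. The \emph{cover number} $\kappa(t)$ is the least total weight of such a cover.
\end{definition}

Levels are at most $n^2$, and one letter lowers the level of a pair by at most one. The function $\kappa$ is nonincreasing and at most $n$. Subsets of cliques are cliques, so asking only for $\sum_{C\ni x}\alpha_C\ge1$ gives the same minimum. By linear programming duality, there is therefore a probability vector that gives mass at most $1/\kappa(t)$ to every $t$-clique. Finally, $|S|=\sum_C\alpha_C|C\cap S|$ for every cover and every $S\subseteq Q$. Hence a set of more than $\kappa(t)$ states contains two distinct states of level at most $t$.

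\subsection{Two Standard Lemmas}

\begin{lem}\label{lem:linear}
If $|Qu|\ge2$, then there are distinct $x,y\in Qu$ and a word $v$ with $|v|<n$ such that $xvu=yvu$.
\end{lem}
\begin{proof}
Let $\nu$ be the indicator vector of $Qu$. If the claim fails, then $vu$ permutes $Qu$, so $\nu vu=\nu$, whenever $|v|<n$. The spaces $\operatorname{span}\{\nu v:|v|\le i\}$ grow strictly until they become constant, which happens by $i=n-1$. So every $\nu w$ is a linear combination of the $\nu v$ with $|v|<n$. Comparing total masses shows that the coefficients sum to one. Thus $\nu wu=\nu$ for all $w$, which is false for a reset word.
\end{proof}

The next lemma is a discrete form of an argument of Khas'minskii~\cite{Khas}.

\begin{lem}\label{lem:tail}
Suppose that a finite Markov chain collects a score in $[0,a]$ at each step. Suppose also that the score collected after any step is at most what a fresh run from the current state would collect along the same transitions. Let $F(N)$ be the largest expected score of $N$ steps, over all initial states. Then $F$ is nondecreasing and subadditive. For every integer $q\ge1$, the score of $N$ steps exceeds $q(2F(N)+a)$ with probability at most $2^{-q}$.
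\end{lem}
\begin{proof}
Subadditivity follows from the Markov property. The score exceeds $2F(N)$ with probability at most $1/2$, and when it first does so it is at most $2F(N)+a$. Restart at that moment and use induction on $q$.
\end{proof}

\section{Random Products}\label{sec:random}

\subsection{Definition of the Random Words}\label{sec:setup}

In this section and in Subsection~\ref{sec:step}, the automaton is synchronizing and strongly connected, and $n$ exceeds a large absolute constant. Put
\[
L=\log n,\qquad m=L^{1/50},\qquad \eps=m^{-6},\qquad R=\lceil e^{\sqrt L}\rceil .
\]
Fix $K$ with $\exp(L^{2/3})\le K\le n^{1/3}$, and put
\[
T=\frac{n^2}{K},\quad \tau=\frac{n^2}{K^3},\quad s=\lfloor2\tau\rfloor,\quad
W=\frac{T}{10L},\quad t_0=\frac{T}{L^5},\quad D=600Lt_0 .
\]
Note that $L$ and $R$ are $K^{o(1)}$, that $n\le\tau=o(t_0)$, and that $D/W=6000/L^3$. All asymptotic estimates are uniform in $K$ and in the automaton. We assume throughout that
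\[
k:=\kappa(T)\ge n/m .
\]

Take an optimal cover by $\tau$-cliques, and split each clique $C$ into $\lceil|C|/\sigma\rceil$ parts of size at most $\sigma=\lceil100m\rceil$. This gives a cover $(\alpha_C)$ by $\tau$-cliques of size at most $\sigma$, with
\begin{equation}\label{eq:cover}
\sum_C\alpha_C\le\kappa(\tau)+n/\sigma\le\kappa(\tau)+k/100 .
\end{equation}

\begin{definition}[Source, block]
A \emph{source} $(z,z')$ is drawn as follows: $z$ is uniform in $Q$, a clique $C\ni z$ is chosen with probability $\alpha_C$, and $z'$ is uniform in $C$.

Let $\pi$ be a probability vector with all entries at least $1/(2n)$. To draw a \emph{block}, choose independently a source $(z,z')$, a \emph{target} $p$ with law $\pi$, a fair coin, and a uniform $l\in\{1,\dots,s\}$. Let $w$ be a fixed shortest word merging $z$ and $z'$, followed by a fixed shortest word taking their common image to $p$. On heads the block is $w$ and is called \emph{full}. On tails it is the prefix of $w$ of length $\min(l,|w|)$.
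\end{definition}

We have $|w|\le\tau+n-1\le s$, and each nonempty prefix of $w$ is selected with probability at least $1/(2s)$. So a block $B$ satisfies, for any state or pair $e$ and any function $g\ge0$,
\begin{equation}\label{eq:prefix}
\E\sum_{v\text{ nonempty prefix of }B}g(ev)\le 2s\,\E\,g(eB).
\end{equation}

Let $B_1,B_2,\dots$ be independent blocks and put $u_i=B_i\cdots B_2B_1$. Thus blocks are numbered \emph{from the end} of the word. Let $\F_i$ denote all the random choices made for $B_1,\dots,B_i$. Let $P$ be the stochastic matrix with $\nu P=\E[\nu B_1]$ for all $\nu$.

For an integer $j\ge1$ put
\[
Z_j=\{e\in Q^2:0<\ell(e)\le jW\},\qquad \ell_j=\min(\ell,(j+1)W).
\]
We replace the indicator of $Z_j$ by a slowly varying symmetric weight:
\[
\psi_j(x,x)=0,\qquad
\psi_j(x,y)=\exp\!\Big(-\frac{20L}{W}\big(\ell_j(x,y)-jW\big)_+\Big)\quad(x\ne y).
\]
It equals $1$ on $Z_j$. The \emph{degree} and \emph{codegree} with respect to a vector $\nu\ge0$ are
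\[
d_j(x,\nu)=\sum_y\nu(y)\psi_j(x,y),\qquad
c_j(x,x',\nu)=\sum_y\nu(y)\min\big(\psi_j(x,y),\psi_j(x',y)\big).
\]
We drop the index $j$ from $\psi$, $d$ and $c$ when it is fixed.

\begin{definition}[Calm word]
A sequence of blocks is \emph{$j$-calm} if $\ell_j(ew)\ge\ell_j(e)-D$ for every pair $e$ and every product $w$ of consecutive blocks of the sequence.
\end{definition}

Since $20LD/W=O(L^{-2})=o(\eps)$, every such $w$ satisfies
\begin{equation}\label{eq:calm}
\psi_j(ew)\le(1+\eps)\psi_j(e)\qquad\text{for all pairs }e .
\end{equation}

\subsection{From Targets to Sources}

A full block sends both states of its source to its target. In a calm word, a state that ends up close to the image of the target was therefore close to both source states. We now show that this gives a lower bound on codegrees, even after conditioning on a prescribed event of probability at least $\eps$.

Fix $\pi$, $j$ and $M\le n^4$ such that $u_M$ is $j$-calm with probability at least $1-n^{-30}$. Put a \emph{token} on a random state with law $\lambda$, independent of the blocks, and let it read $u_M$. Let $Y_i$ be its position when $i$ blocks remain, and let $Y=Y_0$. Then $Y_i$ has law $\lambda P^{M-i}$ and is independent of $\F_i$. For $a\le b\le M$, write
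\[
I(a,b)=I(Y;\F_b\mid\F_a)
\]
for the conditional mutual information. By the chain rule it is additive over adjacent intervals, and $I(0,M)\le L$.

A \emph{test} on a window $a\le i<a+N$ consists of functions $\phi_i$ and $\chi_i$, determined by $\F_i$, such that
\[
0\le\phi_i(x)\le1,\qquad 0\le\chi_i(x,y)\le\phi_i(x)\psi(x,y).
\]
For a test we put
\[
h_i(y)=\frac12\sum_x(\pi u_i)(x)\chi_i(x,y),\qquad
\bar\phi_i=\frac12\,\E\sum_x(\pi u_i)(x)\phi_i(x),\qquad
A(y)=\sum_i h_i(y),
\]
where sums over $i$ run through the window.

\begin{lem}\label{lem:transfer}
Suppose that $A(y)\le\Lambda$ always holds, where $\Lambda\ge1$. Let $r\ge0$ satisfy $b:=a+N+r\le M$. Let $\mathcal B$ be an event of probability at least $\eps$, determined by $u_r$ and an independent source $(z,z')$, and put $\gamma(\nu)=\E[c(z,z',\nu u_r)\mid\mathcal B]$. Then
\[
\E A(Y)\le(1+4\eps)\sum_i\bar\phi_i\,\gamma(\lambda P^{M-i-1-r})+5\eps^{-4}\Lambda I(a,b)+n^{-20}.
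\]
\end{lem}
\begin{proof}
Let $p_{i+1}$ be the target of $B_{i+1}$. Put $H_i(y)=\chi_i(p_{i+1}u_i,y)$ if $B_{i+1}$ is full, and $H_i(y)=0$ otherwise. Then $\E[H_i(y)\mid\F_i]=h_i(y)$. Put $J_i=\eps/\Pr(\mathcal B)$ if $\mathcal B$ holds for the source of $B_{i+1}$ and the word $B_{i+1+r}\cdots B_{i+2}$, and $J_i=0$ otherwise. Then $0\le J_i\le1$ and $\E J_i=\eps$. Moreover, $J_i$ is independent of the triple formed by $\F_i$, $p_{i+1}$ and the coin of $B_{i+1}$. Let $G(y)=\sum_iJ_iH_i(y)$. We bound $\E G(Y)$ from both sides.

\textit{Lower bound.} For fixed $y$ we have $\E[G(y)\mid\F_a]=\eps\,\E[A(y)\mid\F_a]$ and
\[
\E[G(y)^2\mid\F_a]\le\E\Big[\sum_iH_i(y)\Big(1+2\sum_{i'>i}h_{i'}(y)\Big)\Bigm|\F_a\Big]
\le3\Lambda\,\E[A(y)\mid\F_a].
\]
Given $\F_a$, let $Y'$ have the same law as $Y$ and be independent of $\F_b$. Put $\Lambda'=\Lambda/\eps^2$. The inequality $\min(G,\Lambda')\ge G-G^2/(4\Lambda')$ gives
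\[
\E\min(G(Y'),\Lambda')\ge\eps(1-\eps)\,\E A(Y').
\]
Let $\mathsf p$ and $\mathsf q$ be the laws of $(Y,\F_b)$ and $(Y',\F_b)$. Their relative entropy is $\eta=I(a,b)$, and relative entropy dominates $\sum(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2$. By the triangle inequality in $\ell^2$, any function $F$ with values in $[0,\Lambda']$ therefore satisfies
\[
\big|\sqrt{\E_{\mathsf p}F}-\sqrt{\E_{\mathsf q}F}\big|\le\sqrt{\Lambda'\eta}.
\]
Applying this to $A$ and to $\min(G,\Lambda')$, we get
$\sqrt{\eps(1-\eps)\E A(Y)}\le\sqrt{\E G(Y)}+2\sqrt{\Lambda'\eta}$.
Since $(x+y)^2\le(1+\eps)(x^2+y^2/\eps)$, it follows that
\begin{equation}\label{eq:lower}
\E A(Y)\le\frac{1+\eps}{1-\eps}\Big(\frac{\E G(Y)}{\eps}+\frac{4\Lambda\eta}{\eps^4}\Big).
\end{equation}

\textit{Upper bound.} Suppose that $B_{i+1}$ is full, with source $(z,z')$. Then $u_{i+1}$ maps both $(z,Y_{i+1})$ and $(z',Y_{i+1})$ to $(p_{i+1}u_i,Y)$. So if $u_M$ is calm, \eqref{eq:calm} gives
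\[
J_iH_i(Y)\le(1+\eps)\,\big[\mathbf 1_{\{B_{i+1}\text{ full}\}}\phi_i(p_{i+1}u_i)\big]\,
\big[J_i\min\big(\psi(z,Y_{i+1}),\psi(z',Y_{i+1})\big)\big].
\]
The two brackets are independent. The first has mean $\bar\phi_i$. The second has mean $\eps\gamma(\lambda P^{M-i-1-r})$, because $Y_{i+1}=Y_{i+1+r}B_{i+1+r}\cdots B_{i+2}$. Words that are not calm contribute at most $Nn^{-30}$ to $\E G(Y)$. Substituting into~\eqref{eq:lower} proves the lemma.
\end{proof}

\subsection{Pairs that Stay Close}

We next show that degrees are large on some time scale on which the random word is still calm. The following lemma is used twice to select scales.

\begin{lem}\label{lem:scale}
Let $F\ge0$ be nondecreasing and subadditive on the positive integers, and let $X\le n^4$ satisfy $F(X)>K^{1/100}F(1)$. Then there is $N$ with
\[
RN\le X,\qquad F(RN)\ge K^{-1/100}F(X),\qquad F(N)\le F(RN)/L^3 .
\]
\end{lem}
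\begin{proof}
Let $R^q\le X<R^{q+1}$. Then $F(R^q)\ge F(X)/R$. Also $q\le4\sqrt L$, so $RL^{3q}\le K^{1/100}$. By the hypothesis, some $i\in\{1,\dots,q\}$ must satisfy $F(R^i)\ge L^3F(R^{i-1})$. Take the largest such $i$, and let $N=R^{i-1}$.
\end{proof}

\begin{prop}\label{prop:close}
For every target law $\pi$ there are positive integers $j\le6L$, $N^*\le n^4$ and $N_0\le N^*/R$, and a probability vector $\xi$, such that:
\begin{enumerate}
\item[(i)] $u_{N^*}$ is $j$-calm with probability at least $1-n^{-30}$;
\item[(ii)] for every $r\le N_0$, and $z$ uniform in $Q$ and independent of $u_r$,
\[
\Pr\big[d_j(z,\xi u_r)\le K^{1/2}/N_0\big]<\eps .
\]
\end{enumerate}
In particular $N_0>K^{1/2}$, since these degrees are at most one.
\end{prop}
\begin{proof}
\textit{Step 1: the choice of $j$ and $N^*$.}
A \emph{run} in $Z_j$ starts from a pair of $Z_j$ and reads independent blocks, stopping at the first block end at which the pair is outside $Z_j$. A \emph{record} is a letter after which the level is lower than at all earlier moments of the run. The number of records is the initial level minus the lowest level reached, and different records occur at different pairs.

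Let $f_j(N)$ be the largest expected number of records in the first $N$ blocks of a run. Lemma~\ref{lem:tail} applies with $a=s$, and $f_j$ is nondecreasing in $j$. Let $N^*_j$ be the least $N\le n^4$ with $f_j(N)\ge t_0$, or $n^4$ if there is none. Then $f_j(N_j^*)\le t_0+s$. The numbers $N^*_j$ lie in $[1,n^4]$, so some $j\le6L$ has $N^*_{j+1}\ge N^*_j/2$. Fix this $j$ and put $N^*=N_j^*$. By subadditivity, $f_{j+1}(N^*)\le4t_0$.

Apply Lemma~\ref{lem:tail} with $q=\lceil60L\rceil$, and take a union bound over at most $n^2$ pairs and $n^4$ starting times. With probability at least $1-n^{-30}$, every run in $Z_{j+1}$ along $u_{N^*}$ has at most $q(8t_0+s)\le D-s$ records. This implies calmness. Indeed, follow a pair along consecutive blocks. If its level never exceeds $(j+1)W$ at a block boundary, use the bound directly. Otherwise use it from one block after the last such boundary, where the level still exceeds $(j+1)W-s$; if no block follows, there is nothing to prove. This gives~(i).

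\medskip
\textit{Step 2: many visits to robust pairs.}
Given $N'$, call a pair \emph{robust} if it lies in $Z_j$ and, with probability at least $1/2$, lies in $Z_j$ at all of the next $N'$ block ends. All other pairs are \emph{fragile}. Put
\[
\theta(y)=\frac1n\,\big|\{x:(x,y)\text{ is robust}\}\big| .
\]
Let $\Theta(N)$ be the largest expected sum of $\theta$ over the first $N$ block ends, for a single state reading independent blocks. Lemma~\ref{lem:tail} applies with $a=1$. We claim that some $N'\le N^*$ gives
\begin{equation}\label{eq:visits}
\Theta(N')\ge K^{0.9}.
\end{equation}

\textit{Case 1: $f_j(N^*)\ge t_0$.} Since $f_j(1)\le s$, Lemma~\ref{lem:scale} gives $N'\le N^*/R$ such that $f:=f_j(RN')\ge t_0K^{-1/100}$ and $f_j(N')\le f/L^3$. Let $V$ be the largest expected number of records at fragile pairs in the first $RN'$ blocks of a run.

Consider the blocks up to and including the first one that ends at a fragile pair. By~\eqref{eq:prefix}, they contain on average at most $2s$ letters that lead to a fragile pair. The following $N'$ blocks contain on average at most $f_j(N')$ records, and the run outlasts them with probability at most $1/2$. Hence $V\le2s+f_j(N')+V/2$, and so $V\le f/4$.

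At most $f/4$ robust pairs $(x,y)$ have $\theta(y)<f/(4n^2)$, and each accounts for at most one record. A run attaining $f$ thus has on average at least $f/2$ records at pairs with $\theta(y)\ge f/(4n^2)$. Applying~\eqref{eq:prefix} to its second state, we obtain
\[
\Theta(N')\ge\frac{\Theta(RN')}{R}\ge\frac{f^2}{16Rsn^2}\ge\frac{K^{0.98}}{32RL^{10}}\ge K^{0.9}.
\]

\textit{Case 2: $f_j(N^*)<t_0$.} Then $N^*=n^4$, and we take $N'=n^3$. We first show that some run in $Z_j$ outlasts $2N'$ blocks with probability at least $3/4$. Otherwise, each run outlasts $N^*$ blocks with probability at most $(3/4)^{\lfloor n/2\rfloor}$. So there is a calm value $u$ of $u_{N^*}$ along which every pair is outside $Z_j$ at some block boundary. By calmness, any two distinct states of $Qu$ have level greater than $W-D$, and $u$ merges no pair of level greater than $D$. As $\kappa(T)>1$, some pair has level greater than $T$, so $|Qu|\ge2$. Lemma~\ref{lem:linear} now gives two distinct states of $Qu$ of level at most $n+D<W-D$, a contradiction.

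Take a run as just found. For $i\le N'$, let $q_i$ be the probability that its pair is robust after $i$ blocks. Then $3/4\le q_i+(1-q_i)/2$, so $q_i\ge1/2$. A robust pair $(x,y)$ has $\theta(y)\ge1/n$. Hence $\Theta(N')\ge N'/(2n)$, which proves~\eqref{eq:visits}.

\medskip
\textit{Step 3: from visits to degrees.}
Since $\Theta(1)\le1$, Lemma~\ref{lem:scale} gives $N_0$ such that $M:=RN_0\le N'$ and
\[
\Theta_0:=\Theta(M)\ge K^{0.89},\qquad\Theta(N_0)\le\Theta_0/L^3 .
\]
Let $\lambda$ be the point mass at a state attaining $\Theta(M)$, and put $\xi=\frac1M\sum_{a=0}^{M-1}\lambda P^a$. Suppose that~(ii) fails for some $r\le N_0$, and let $\mathcal B$ be the event in~(ii). Codegrees are at most degrees, so $\gamma(\xi)\le K^{1/2}/N_0$.

Put $\Lambda=\lceil20L\rceil(2\Theta(N_0)+1)$. Split $0\le i<M-N_0$ into windows of length $N_0$. On each window take $\phi_i=1$ and $\chi_i(x,y)=\rho_i(y)\psi(x,y)$. Here the numbers $\rho_i(y)\in[0,1]$ are chosen in increasing order of $i$, each as large as the constraint $A(y)\le\Lambda$ permits. This is a test, and
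\[
A(y)=\min\Big(\Lambda,\ \frac12\sum_id(y,\pi u_i)\Big).
\]
We sum Lemma~\ref{lem:transfer} over the windows. The vectors $\lambda P^{M-i-1-r}$ sum to at most $M\xi$. Each block enters at most two information terms, so these terms sum to at most $2L$. As $\eps^{-4}=L^{0.48}$, we get
\begin{equation}\label{eq:few}
\sum_{\text{windows}}\E A(Y)\le RK^{1/2}+10L^{1.48}\Lambda+1=o(\Theta_0).
\end{equation}

On the other hand, let $\theta_i=\frac1n\sum_x\psi(xu_i,Y_iu_i)$, the sum being over those $x$ for which $(x,Y_i)$ is robust. Then $\theta_i\le\theta(Y_i)$, and $\frac12d(Y,\pi u_i)\ge\theta_i/4$ because $\pi\ge1/(2n)$. Also $\E\theta_i\ge\frac12\E\theta(Y_i)$, because $i\le N'$ and $u_i$ is independent of $Y_i$. By Lemma~\ref{lem:tail}, the sum of $\theta(Y_i)$ over a window exceeds $\Lambda$ with probability at most $n^{-13}$. The omitted indices $M-N_0\le i<M$ contribute at most $\Theta(N_0)$ to $\Theta_0$. Therefore
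\[
\sum_{\text{windows}}\E A(Y)\ge\frac18\big(\Theta_0-\Theta(N_0)\big)-Mn^{-13},
\]
which contradicts~\eqref{eq:few}.
\end{proof}

\subsection{The Choice of Targets}

Proposition~\ref{prop:close} measures degrees with a vector $\xi$ that depends on $\pi$. We need them to be large when measured with $\pi$ itself. A fixed point provides this.

\begin{prop}\label{prop:fixed}
There is a target law $\pi$ such that, with $j$ and $N_0$ from Proposition~\ref{prop:close}, the following holds. For every power $N$ of $4$ in $[N_0K^{-1/3},N_0/4]$, and $z$ uniform and independent of the blocks,
\begin{equation}\label{eq:fixed}
\frac1N\sum_{i=N}^{2N-1}\E\min\Big(1,\ \frac{36N}{L}\,d_j(z,\pi u_i)\Big)\ge1-\eps .
\end{equation}
\end{prop}
\begin{proof}
Consider the pairs $(j,N)$ with $1\le j\le6L$ and $N\le n^4$ a power of $4$. There are at most $18L^2$ of them. Given a family of probability vectors $(\xi_{j,N})$, let $\pi$ be half the uniform vector plus half the mean of the family. For a probability vector $\xi$, put
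\[
U_{j,N}(\pi,\xi)=\frac1N\sum_{i=N}^{2N-1}\E\min\big(1,\ NL^{-3}d_j(z,\xi u_i)\big),
\]
where the blocks have target law $\pi$. This function is jointly continuous, and concave in $\xi$. Send each family to the set of families whose members maximize the respective functions $U_{j,N}(\pi,\cdot)$. This correspondence on a compact convex set has closed graph and nonempty convex values. By Kakutani's theorem~\cite{Kakutani} it has a fixed point.

Apply Proposition~\ref{prop:close} to the resulting $\pi$. For $N$ in the stated range we have $NL^{-3}K^{1/2}/N_0\ge1$. Hence $U_{j,N}(\pi,\xi_{j,N})\ge U_{j,N}(\pi,\xi)\ge1-\eps$. Finally, $\xi_{j,N}\le36L^2\pi$.
\end{proof}

\section{The SIA-index}\label{sec:sia}

\subsection{Decrease of the Cover Number}\label{sec:step}

\begin{prop}\label{prop:step}
Under the assumptions of Subsection~\ref{sec:setup}, $\kappa(T)\le\frac34\kappa(\tau)$.
\end{prop}
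\begin{proof}
Suppose that $\kappa(\tau)<\frac43k$. By~\eqref{eq:cover}, $\sum_C\alpha_C\le1.35k$. Take $\pi$, $j$, $N^*$ and $N_0$ from Propositions~\ref{prop:close} and~\ref{prop:fixed}.

\medskip
\textit{Step 1: a nearly stationary measure.}
Let $\mu_0$ be a probability vector giving mass at most $1/k$ to every $T$-clique. Put $M=N_0$ and $N_1=\lfloor N^*/2\rfloor$, so that $M\le\eps N_1$, and let
\[
\lambda=\frac1{N_1}\sum_{a=0}^{N_1-1}\mu_0P^a,\qquad
\mu=\frac1{N_1+M}\sum_{a=0}^{N_1+M-1}\mu_0P^a .
\]
Then
\begin{equation}\label{eq:dom}
\lambda P^a\le(1+\eps)\mu\qquad(0\le a\le M).
\end{equation}
In particular, $\lambda P^a$ and $\mu$ are within total variation distance $\eps$.

If $t+D<(j+1)W$, the preimage of a $t$-clique under a calm word is a $(t+D)$-clique. Also $(j+1)W\le T$. So every $(j+\frac34)W$-clique has $\mu$-mass at most $1/k+n^{-30}\le1.01/k$. Taking preimages once more, we find that whenever $u_i$ is calm,
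\begin{equation}\label{eq:light}
(\mu u_i)(C)\le1.01/k\quad\text{for every $(j+\tfrac12)W$-clique }C .
\end{equation}
In particular, the entries of $\mu$, and of $\mu u_i$ for calm $u_i$, are at most $1.01m/n$.

\medskip
\textit{Step 2: a scale with little information.}
Start the token with law $\lambda$. Given $\F_M$, its final position has law $\lambda u_M$, whose entries are at most $2m/n$ when $u_M$ is calm. Hence
\[
I(0,M)\le\log n-(1-n^{-30})\log\frac n{2m}\le m .
\]
The range in Proposition~\ref{prop:fixed} contains at least $L^{2/3}/5$ powers of $4$. So one of them, $N$, has $I(N,4N)\le5mL^{-2/3}$. As $m^{31}=L^{0.62}=o(L^{2/3})$, this gives $5\eps^{-4}I(N,4N)\le\eps$.

Let $\Delta$ be the least number such that, for some $r$ with $N\le r<2N$, the event
\[
\mathcal B=\{c(z,z',\mu u_r)\le\Delta\}
\]
has probability at least $\eps$. Here $(z,z')$ is an independent source, and the minimum exists because all the laws have finite support. By minimality,
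\begin{equation}\label{eq:codegree}
\Pr[c(z,z',\mu u_i)<\Delta]<\eps\qquad(N\le i<2N).
\end{equation}

From now on, $i$ is uniform in $\{N,\dots,2N-1\}$ and independent of the blocks, expectations include this choice, and $\omega=\mu u_i$. Consider any test on this window with $h_i\le\Lambda/N$, where $\Lambda\ge1$. We apply Lemma~\ref{lem:transfer} with the event $\mathcal B$. By~\eqref{eq:dom}, each value of $\gamma$ that occurs is at most $(1+\eps)\Delta$, and the law of $Y$ given $\F_i$ is within total variation distance $\eps$ of $\omega$. Dividing by $N$, we obtain
\begin{equation}\label{eq:test}
\E\sum_y\omega(y)h_i(y)\le(1+6\eps)\Delta\,\E\bar\phi_i+3\eps\Lambda/N .
\end{equation}

\medskip
\textit{Step 3: $\Delta$ is not too small.}
Take $\Lambda=L/72$ and $\phi_i=1$. Obtain $\chi_i$ by scaling down each column of $\psi$ so that $h_i(y)=\min(\frac12d(y,\pi u_i),\Lambda/N)$. By~\eqref{eq:fixed}, the quantity $1-Nh_i(y)/\Lambda\in[0,1]$ has mean at most $\eps$ for uniform $y$. For $y$ drawn from $\omega$, its mean is therefore at most $2m\eps+n^{-30}=o(1)$. Since $\bar\phi_i=1/2$, inequality~\eqref{eq:test} gives
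\begin{equation}\label{eq:Delta}
\Delta\ge\frac{L}{72N}.
\end{equation}

\medskip
\textit{Step 4: degrees are not much larger than $\Delta$.}
Write $d(x)=d(x,\omega)$ and $c(x,x')=c(x,x',\omega)$. Put $\rho(y)=\min(1,2\Delta/d(y))$, with $\rho(y)=1$ if $d(y)=0$. Let $g:Q\to[0,1]$ be any function determined by $i$ and $\F_i$. Since $\mu\le4m\pi$, we have $\omega\le4m\,\pi u_i$. So, reading $0/0$ as $0$, the formulas
\[
\phi_i(x)=\frac{g(x)\omega(x)}{4m\,(\pi u_i)(x)},\qquad
\chi_i(x,y)=\phi_i(x)\psi(x,y)\rho(y)
\]
define a test. It has $h_i\le\Delta/(4m)$, and $\Lambda=N\Delta/(4m)$ is at least $1$ by~\eqref{eq:Delta}. Multiplying~\eqref{eq:test} by $8m$ gives
\begin{equation}\label{eq:upper}
\E\sum_{x,y}g(x)\omega(x)\psi(x,y)\rho(y)\omega(y)
\le\Delta\Big(\E\sum_xg(x)\omega(x)+12\eps\Big).
\end{equation}
For $g=1$ this reads
\begin{equation}\label{eq:mean}
\E\sum_y\omega(y)\min(d(y),2\Delta)\le(1+12\eps)\Delta .
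\end{equation}

\medskip
\textit{Step 5: most cliques are good.}
Given $i$ and $\F_i$, draw $x$ from $\omega$, and then a clique $C\ni x$ with probability $\alpha_C$. Call $(x,C)$ \emph{good} if
\begin{enumerate}
\item[(a)] $u_i$ is calm;
\item[(b)] $c(x,x')\ge\Delta$ for all $x'\in C$, so that in particular $d(x)=c(x,x)\ge\Delta$;
\item[(c)] $d(x)\le(1+m^{-3})\Delta$;
\item[(d)] $\omega(C)>0.52/k$.
\end{enumerate}
Under~(a) we have $\omega\le2m/n$, and always $|C|\le\sigma$. So by~\eqref{eq:codegree}, one of (a) and (b) fails with probability at most $n^{-30}+2m\sigma\eps=O(m^{-4})$.

The variable $\min(d(x),2\Delta)/\Delta-1$ is at least $-1$, is negative only when (b) fails, and has mean at most $12\eps$ by~\eqref{eq:mean}. Its positive part thus has mean $O(m^{-4})$, and (c) fails with probability $O(1/m)$.

Given a calm $u_i$, a clique $C$ is drawn with probability $\alpha_C\omega(C)$. If (d) fails with conditional probability $q$, then~\eqref{eq:light} gives
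\[
1.35k\ge\sum_C\alpha_C\ge\frac{qk}{0.52}+\frac{(1-q)k}{1.01},
\]
so $q<0.39$. Altogether, $(x,C)$ is good with probability at least $0.6$.

\medskip
\textit{Step 6: edges between good cliques.}
Given $i$ and $\F_i$, draw $(x,C)$ and $(y,C')$ independently as above. Put
\[
\Gamma=\E\big[\psi(x,y)\,\mathbf 1_{\{\text{both are good}\}}\big].
\]
If only $(y,C')$ is required to be good, the expectation is at least $0.6\Delta$, by~(b). Now apply~\eqref{eq:upper} with $g(x)$ the conditional probability that $(x,C)$ is not good. Since $\rho(y)=1$ when $(y,C')$ is good, the part of that expectation where $(x,C)$ is not good is at most $(0.4+12\eps)\Delta$. Hence
\begin{equation}\label{eq:many}
\Gamma\ge\Delta/10 .
\end{equation}

For an upper bound, let $Q^+=\{x':\omega(x')\ge1/(100\sigma k)\}$. If both samples are good, then $C\cap Q^+$ and $C'\cap Q^+$ each have $\omega$-mass greater than $0.51/k$. It follows that $\psi(x',y')\le n^{-10}$ for some $x'\in C\cap Q^+$ and $y'\in C'\cap Q^+$. Indeed, otherwise these two sets would be disjoint, because $\psi$ vanishes on the diagonal, and their union would be a $(j+\frac12)W$-clique of mass greater than $1.02/k$, contrary to~\eqref{eq:light}. So when both samples are good,
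\[
\psi(x,y)\le n^{-10}+\sum_{x'\in C}\big(\psi(x,y)-\psi(x',y)\big)_+
+\sum_{x'\in C\cap Q^+}\ \sum_{y'\in C'}\big(\psi(x',y)-\psi(x',y')\big)_+ .
\]
For a good $(x,C)$ and $x'\in C$, conditions (b) and (c) give
\begin{equation}\label{eq:twin}
\sum_y\omega(y)\big(\psi(x,y)-\psi(x',y)\big)_+=d(x)-c(x,x')\le m^{-3}\Delta .
\end{equation}
So the first sum contributes at most $\sigma m^{-3}\Delta$ to $\Gamma$. For the second sum, fix a calm $u_i$ and a good $(y,C')$. By~\eqref{eq:light}, a state $x'\in Q^+$ belongs to $C$ with probability
\[
\sum_{C\ni x'}\alpha_C\,\omega(C)\le1.01/k\le101\sigma\,\omega(x').
\]
By~\eqref{eq:twin} for $(y,C')$, the second sum contributes at most $101\sigma^2m^{-3}\Delta$. Finally, $n^{-10}=o(\Delta)$ by~\eqref{eq:Delta}. As $\sigma=O(m)$, we conclude that $\Gamma=o(\Delta)$, which contradicts~\eqref{eq:many}.
\end{proof}

\subsection{Upper Bounds}\label{sec:bounds}

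\begin{thm}\label{thm:compress}
There is an absolute constant $n_0$ such that every strongly connected synchronizing automaton with $n\ge n_0$ states satisfies
\[
\kappa\big(n^2\exp(-(\log n)^{2/3})\big)<\frac{n}{(\log n)^{1/50}} .
\]
In particular, every set of at least $n/(\log n)^{1/50}$ of its states contains two distinct states that are merged by a word of length at most $n^2\exp(-(\log n)^{2/3})$.
\end{thm}
\begin{proof}
Put $K_i=n^{3^{-i}}$, $T_i=n^2/K_i$ and $q=\lfloor\log L/(3\log3)\rfloor$. For $1\le i\le q$ we have $\exp(L^{2/3})\le K_i\le n^{1/3}$ and $T_{i-1}=n^2/K_i^3$. Suppose that $\kappa(T_q)\ge n/m$. Then $\kappa(T_i)\ge n/m$ for all $i\le q$, so Proposition~\ref{prop:step} applies with $K=K_1,\dots,K_q$. It gives
\[
\kappa(T_q)\le(3/4)^qn\le\tfrac43L^{-0.08}n<n/m,
\]
a contradiction. Thus $\kappa(T_q)<n/m$, and $T_q\le n^2\exp(-L^{2/3})$.
\end{proof}

\begin{thm}\label{thm:main}
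There is an absolute constant $C_0$ such that every complete synchronizing automaton with $n\ge2$ states has a reset word of length at most $C_0n^3/(\log n)^{1/50}$. Consequently,
\[
\sia(n)\le\sar(n)=\scr(n)=\pc(n)\le\frac{C_0\,n^3}{(\log n)^{1/50}} .
\]
\end{thm}
\begin{proof}
First let the automaton be strongly connected, with $n\ge n_0$. Starting from $Q$, repeatedly merge two distinct states of least level in the current image. While the image has at least $n/m$ states, each step costs at most $n^2\exp(-L^{2/3})$ letters, by Theorem~\ref{thm:compress}. Fewer than $n/m$ steps then remain, and each costs at most $n^2$. The total is at most
\[
n^3\exp(-L^{2/3})+n^3/m=O(n^3/m).
\]
For $n<n_0$, the trivial bound $n^3$ is absorbed in the constant.

A general synchronizing automaton has a unique sink strongly connected component, and this component is itself synchronizing. A word of length at most $n^2$ sends all states into it, one at a time. We then reset the component, and use that $x^3/(\log x)^{1/50}$ is increasing for $x\ge2$. The statement about matrices follows from Proposition~\ref{prop:known}.
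\end{proof}

\section*{Conclusion}

Every SIA set of $n\times n$ stochastic matrices has an SIA product, and even a positive-column product, of length $O(n^3/(\log n)^{1/50})$.

We do not obtain a bound $O(n^{3-\delta})$ with $\delta>0$. The limitation lies in Step~2 of Proposition~\ref{prop:close}, which needs $T^2$ to be much larger than $n^2\tau$ and so leaves only $O(\log\log n)$ scales. A constant-factor decrease of $\kappa$ between lengths in a bounded ratio, valid for lengths and cover numbers within a fixed power of $n$ of $n^2$ and $n$ respectively, would give such a bound. Our argument also treats SIA products only through reset words. It would be interesting to know whether the freedom to repeat a product leads to a better bound for $\sia(n)$ than for $\pc(n)$.

\end{document}
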